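# Randomly Initialized Belief Propagation Converges at Every Temperature for the Zero-Field Ising Ferromagnet on Random Regular Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for loopy belief propagation (LBP) usually need either a unique fixed point or initial messages that already favor one solution. We remove both requirements for the completely uniform binary model, the Ising ferromagnet with one coupling $J$ and no field on a $d$-regular graph with $n$ nodes. Let $\theta=\tanh J$. Fix any $d$ above a large absolute constant, any $\theta$ above the uniqueness threshold $1/(d-1)$, and any law for the initial messages that is not a point mass. We prove that synchronous LBP on a random $d$-regular graph, started from independent messages with this law, converges with high probability to one of the two ferromagnetic fixed points. It reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations. We then consider arbitrary initial messages on graphs of large degree whose nontrivial eigenvalues are $O(\sqrt d)$. On these graphs LBP converges from almost every initial condition when $d\theta^2\le(\frac12-\varepsilon)\log d$. For even $d$ the constant $\frac12$ is optimal: beyond it, some of these graphs have an attracting orbit of period four.

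## 1. Introduction

Belief propagation computes the marginals of a tree-structured graphical model by passing messages along its edges. On a graph with cycles the same updates are called loopy belief propagation (LBP), and their fixed points are the stationary points of the Bethe free energy [Yedidia et al. (2005)]. The basic questions are whether the iteration reaches a fixed point, and which one.

The classical conditions make the iteration forget its initial messages [Tatikonda and Jordan (2002); Ihler et al. (2005); Mooij and Kappen (2007)]. They force the fixed point to be unique, so they do not cover the ordered phase of a model. For attractive binary models, Dembo and Montanari (2010) and Koehler (2019) proved convergence beyond uniqueness, provided that no field or initial message opposes a chosen state. Watanabe (2026) studies the set of fixed points of general binary models.

Shi et al. (2010) examined the ordered phase in *completely uniform* binary models, which have a regular graph and one pairwise potential. They concluded that LBP tends to the paramagnetic fixed point, tends to one of two ferromagnetic fixed points, or oscillates with period two. Their argument concerns a scalar recursion, and so it applies when all messages start equal. It leaves open what happens when the messages start unequal, and in particular when they are drawn at random.

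The standard tools do not answer this question. If the initial law is symmetric, the message law on the computation tree stays symmetric forever. The choice between the two phases therefore comes from fluctuations of relative size $n^{-1/2}$, which have to be followed after the tree approximation has broken down. Moreover, above the Kesten–Stigum bound $(d-1)\theta^2=1$, random messages do not die out on the tree [Chayes et al. (1986)]. We cannot linearize around the paramagnetic fixed point.

In this paper we show that, on random regular graphs of sufficiently large fixed degree, the description of Shi et al. holds for independent random initial messages at every potential strength. Section 2 gives the model and discusses related methods. Section 3 contains two deterministic bounds for expanders. Section 4 bounds the propagation of message errors on random graphs from below and from above. Section 5 combines these bounds into the main theorem. Section 6 finds the asymptotically sharp potential strength up to which almost every initial condition converges on all graphs with nontrivial eigenvalues $O(\sqrt d)$. Section 7 concludes.

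## 2. Message Passing on Completely Uniform Binary Graphs

### 2.1 Updates and Uniform Fixed Points

Let $G$ be a $d$-regular graph on $n$ nodes, let $\Gamma_i$ be the set of neighbors of $i$, and put $k=d-1$. The single-node potentials are constant, and every edge carries the potential

$$
\begin{pmatrix}\eta&1-\eta\\1-\eta&\eta\end{pmatrix},\qquad \tfrac12<\eta<1,\qquad \theta=2\eta-1=\tanh J .
$$

We represent the positive message $m^t_{ij}$ from $i$ to $j$ at iteration $t$ by $x^t_{i\to j}=\frac1{2J}\log\big(m^t_{ij}(+)/m^t_{ij}(-)\big)$. The synchronous sum-product update becomes

$$
x^{t+1}_{i\to j}=F\Big(\sum_{l\in\Gamma_i\setminus j}x^t_{l\to i}\Big),\qquad
F(z)=\frac{\operatorname{artanh}(\theta\tanh Jz)}{J}=\frac12\int_{-1}^1\tanh J(z+u)\,du. \tag{1}
$$

The $k$ messages in the sum are the *inputs* of $x_{i\to j}$. Initial messages are arbitrary real numbers, and all later messages lie in $(-1,1)$. The update commutes with negation and preserves the coordinatewise order.

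**Property 1 (Slope Bounds).** *The function $F$ is odd and strictly increasing, and $F'$ is strictly decreasing on $[0,\infty)$. Furthermore,*

$$
F'(z)=\frac{\tanh J(z+1)-\tanh J(z-1)}2=\frac J2\int_{-1}^1\operatorname{sech}^2J(z+u)\,du, \tag{2}
$$

$$
\theta(1-F^2)\le F'\le\theta,\qquad F(z)\ge\tanh\theta z\quad(z\ge0), \tag{3}
$$

$$
F'(z)\ge\frac\theta4\operatorname{sech}^2J(z+x)\qquad(|x|\le1). \tag{4}
$$

**Proof.** Differentiating the two expressions in (1) gives (2) and $F'=\theta\big(1-\sinh^2(JF)/\sinh^2J\big)$. The latter gives the monotonicity of $F'$. Since $|\sinh JF|\le|F|\sinh J$, it also gives the first part of (3), and the second part follows by integration. The function $\log\operatorname{sech}^2$ is $2$-Lipschitz, so (4) follows from (2) and

$$
\frac J2\int_{-1}^1e^{-2J|u-x|}\,du\ge\frac{1-e^{-4J}}4\ge\frac\theta4.\qquad\blacksquare
$$

Equal messages follow the recursion $z\mapsto F(kz)$. If $k\theta\le1$, comparison with the trajectories started at $\pm1$ shows that LBP always converges to $0$. **From now on we assume $k\theta>1$.** By strict concavity the recursion has one positive fixed point $x^*$, and $kF'(kx^*)<1$. The constant vectors $\pm x^*$ are the *ferromagnetic fixed points*. Comparison with the trajectories started at $\delta$ and $1$ gives the following.

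**Property 2 (Positive Messages).** *If all messages are at least $\delta>0$ at some iteration $t\ge1$, then they are within $\varepsilon\in(0,1)$ of $x^*$ from iteration $t+C\log(2/\varepsilon)$ on. Here $C$ depends only on $d,\theta,\delta$.*

We write $\mu_t$ for the average of the messages at iteration $t$, and put $y_i^t=\sum_{l\in\Gamma_i}x^t_{l\to i}$. The average of $y^t_i$ over the nodes is $d\mu_t$.

### 2.2 Approaches to Random Initialization

Coja-Oghlan et al. (2009) analyzed LBP for planted colorings from a random perturbation that vanishes as $n$ grows, which permits linearization. Li et al. (2023) analyzed randomly initialized approximate message passing on dense Gaussian matrices. For majority dynamics from unbiased opinions, Benjamini et al. (2016), Fountoulakis et al. (2020) and Chakraborti et al. (2023) proved consensus results when the degree grows as a power of $n$. Kanoria and Montanari (2011) treated biased opinions on regular trees. Phase ordering of Glauber dynamics on random regular graphs is studied by Gheissari et al. (2025) and Li and Sly (2026). Our problem combines a fixed degree, initial messages of fixed size, and no assumed bias.

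We use several known ideas. Density evolution is due to Richardson and Urbanke (2001). Deriving cavity equations from insensitivity to local changes follows Chatterjee (2010) and Coja-Oghlan and Perkins (2018). We reveal a random graph along a non-backtracking walk, as Ben-Hamou and Salez (2017) do. Comparing ordered trajectories to obtain generic convergence goes back to Hirsch (1988).

This paper contributes the following.

1. For large $d$ and $\theta\ge1/(10\sqrt k)$, we show that density evolution amplifies an ordered message error by a factor of order $\sqrt d$. This holds while the message laws are neither concentrated nor polarized (Lemma 3).
2. When the density-evolution laws are not concentrated, we show that one step of density evolution still describes LBP after the computation tree has more leaves than the graph has nodes (Theorem 5). This yields convergence from random messages for large $d$ and every $\theta$ (Theorem 6).
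3. For graphs of large degree with nontrivial eigenvalues $O(\sqrt d)$, we prove convergence from almost every initial condition up to $d\theta^2\approx\frac12\log d$. We show that this is sharp for even $d$ (Theorems 9 and 10).

## 3. Distance Bounds on Expander Graphs

Let $A$ be the adjacency matrix of $G$, and let $\lambda(G)$ be its operator norm on the vectors with zero sum. Throughout, $\lambda$ is a number with $\lambda\ge\max\{\lambda(G),\sqrt d\}$. If $\kappa_B(j)$ is the fraction of the neighbors of $j$ that lie in a set $B$, then

$$
\sum_j\big(\kappa_B(j)-|B|/n\big)^2\le(\lambda/d)^2|B|. \tag{5}
$$

The first bound shows that a large average decides the outcome.

**Lemma 1 (Absorption).** *Suppose $\theta d\ge8$ and $d\ge36\lambda$. If $\mu_t\ge0.9$ for some $t\ge1$, then all messages exceed $0.99$ after at most $2+\log_2n$ further iterations.*

**Proof.** Let $B_t=\{i:y_i^t<d/2\}$. Markov's inequality gives $|B_t|\le0.2n$. By (3), every node outside $B_t$ next sends messages of size at least $F(d/2-1)\ge\tanh3>0.99$. Thus $j\in B_{t+1}$ requires $\kappa_{B_t}(j)>0.24$. By (5),

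$$
|B_{t+1}|\le625(\lambda/d)^2|B_t|\le|B_t|/2 .
$$

We repeat this step until the set is empty. $\blacksquare$

The second bound covers weak potentials, including those arbitrarily close to the uniqueness threshold.

**Lemma 2 (Separation for Weak Potentials).** *Suppose $\theta\lambda\le1/3$. There are $\delta,C>0$, depending only on $d$ and $\theta$, with the following property. If two trajectories satisfy $x^0\le\tilde x^0$ and $D=\tilde\mu_1-\mu_1>0$, then at some iteration $1\le t\le C\log(4n/D)$ either $\min\tilde x^t\ge\delta$ or $\max x^t\le-\delta$.*

**Proof.** Let $V_t$ be the standard deviation of $x^t$ over directed edges, and $W_t$ that of $y^t$ over nodes. Put $g_i=F(y_i^t-\mu_t)$. The standard deviation of $g$ is at most $\theta W_t$, and

$$
x^{t+1}_{i\to j}=g_i+r_{ij},\qquad |r_{ij}|\le\theta|x^t_{j\to i}-\mu_t| .
$$

Since $y_j^{t+1}=(Ag)_j+\sum_{i\in\Gamma_j}r_{ij}$, we obtain

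$$
V_{t+1}\le\theta(W_t+V_t),\qquad W_{t+1}\le\theta(\lambda W_t+dV_t).
$$

Hence $W_t+\sqrt d\,V_t$ is multiplied by at most $2\theta\lambda\le2/3$ in each iteration. It is at most $2d$ at $t=1$, and every message is within $\sqrt{nd}\,V_t$ of $\mu_t$. The same holds for $\tilde x$.

Choose $\delta$ with $kF'(2k\delta)>1$. After $O(\log n)$ iterations, the messages of each trajectory differ from one another by at most $\delta$. From then on, as long as neither alternative holds, all messages of both trajectories lie in $[-2\delta,2\delta]$.

Every message is an input of $k$ messages. So whenever both trajectories lie in $[-R,R]$,

$$
\tilde\mu_{t+1}-\mu_{t+1}\ge kF'(kR)\,(\tilde\mu_t-\mu_t).
$$

With $R=1$, the gap loses at most a factor $n^{O(1)}$ during the first $O(\log n)$ iterations. With $R=2\delta$, it then grows geometrically. It cannot exceed $2$, which proves the lemma. $\blacksquare$

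## 4. Message-Error Propagation on Random Graphs

In this section $k$ exceeds a sufficiently large absolute constant and $\theta\ge1/(10\sqrt k)$.

### 4.1 Lower Bound on Ordered Errors

For a probability law $\nu$, let $X_1,\dots,X_k$ be independent with law $\nu$, and put $Y=X_1+\dots+X_k$ and $Y^-=Y-X_k$. *Density evolution* maps $\nu$ to the law $\mathcal T\nu$ of $F(Y)$. We write $\langle\nu\rangle$ for the mean of $\nu$, and define

$$
\gamma(\nu)=\sup_z\mathbb E\,F'(z+Y^-)\le1 .
$$

Let $v_0=10^{-5}$. We call a law on $[-1,1]$ *spread* if $\theta\le k^{-1/4}$ or its variance is at least $v_0$. A mixture of spread laws is spread.

**Lemma 3 (Error Growth under Density Evolution).** *Let $\nu$ and $\tilde\nu$ be laws on $[-1,1]$.*

*(a) If $\nu$ is spread, then $\gamma(\nu)\le k^{-1/4}$.*

*(b) If $\theta>k^{-1/4}$ and $|\langle\mathcal T\nu\rangle|\le0.95$, then $\operatorname{Var}(\mathcal T\nu)\ge3\min\{v_0,\operatorname{Var}\nu\}$.*

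*(c) Suppose both laws are spread, $\tilde\nu$ stochastically dominates $\nu$, and $\langle\mathcal T\nu\rangle,\langle\mathcal T\tilde\nu\rangle\in[-0.95,0.95]$. Then*

$$
\langle\mathcal T\tilde\nu\rangle-\langle\mathcal T\nu\rangle\ge\frac{\sqrt k}{1000}\big(\langle\tilde\nu\rangle-\langle\nu\rangle\big).
$$

Appendix A contains the proof. The constants do not depend on $J$, and the laws need not have densities.

### 4.2 Upper Bound on Rewiring Errors

We use the configuration model. Each node has $d$ half-edges, and $\pi$ is a uniform perfect matching of all $N=nd$ half-edges. Distinct half-edges at one node are *siblings*. We denote by $x_h^t$ the message sent out through $h$. Its inputs are the messages $x_{\pi(g)}$, where $g$ ranges over the siblings of $h$.

For fixed $d$, this multigraph is simple with probability bounded away from zero, and it is then a uniform $d$-regular graph [Bollobás (1980)]. Events of high probability therefore transfer to random regular graphs.

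The initial messages are independent of one another and of $\pi$, and have a fixed law $\nu_0$. Put

$$
\nu_t=\mathcal T^t\nu_0,\qquad s=\Big\lfloor\tfrac1{50}\log_kn\Big\rfloor .
$$

In Sections 4 and 5, positive constants $c,C$ may depend on $d,\theta,\nu_0$, but not on $n$ or $t$.

Let $S$ be a set of $4k$ half-edges, and let $\pi_0$ be a uniform matching of the others. Call a half-edge *pinned* if it has a sibling in $S$. We define two trajectories $x^{+,t}$ and $x^{-,t}$, both started at $x^0$. For $t\ge1$, pinned messages equal $+1$ in the first and $-1$ in the second. All other messages follow (1), which for them uses only $\pi_0$.

However $\pi_0$ is completed on $S$, monotonicity places the resulting LBP trajectory between $x^{-,t}$ and $x^{+,t}$. So the *rewiring error* $e_h^t=x_h^{+,t}-x_h^{-,t}$ bounds the difference between any two completions.

**Lemma 4 (Rewiring Error Bound).** *Suppose $\nu_t$ is spread for all sufficiently large $t$, and let $a\in S$ be unpinned. For $5s\le t\le2\log_kn$,*

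$$
\frac1N\sum_h\mathbb E\,e_h^t+\mathbb E\,e_a^t\le C(\log n)^2\,k^t\,n^{-1.005}.
$$

Appendix A contains the proof. The second term measures the error that returns to the rewired edges through cycles. Counting walks alone would give $n^{-1}$ in place of $n^{-1.005}$. The gain comes from the first $s$ iterations, during which the total expected error grows at rate at most $k^{3/4}$ instead of $k$.

### 4.3 Density Evolution Beyond the Computation Tree

Let $L_t$ be the empirical law of the $N$ messages at iteration $t$. It may be far from $\nu_t$, because density evolution is unstable. Nevertheless, $L_{t+1}$ stays close to $\mathcal TL_t$.

**Theorem 5 (One-Step Density Evolution).** *Suppose $\nu_t$ is spread for all sufficiently large $t$. For $p\in\{1,2\}$ and $5s\le t\le\frac32\log_kn$, the quantity*

$$
Z=\int z^p\,dL_{t+1}-\int z^p\,d(\mathcal TL_t)
$$

*satisfies $\mathbb EZ^2\le C(\log n)^2k^tn^{-1.005}$.*

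**Proof.** Let $\varphi(z_1,\dots,z_k)=F(z_1+\dots+z_k)^p$. This function is bounded by $1$ and is $2$-Lipschitz in each argument. Fix a half-edge $h_0$, with siblings $g_1,\dots,g_k$, and let $u_1,\dots,u_k$ be independent uniform half-edges. By symmetry under relabeling,

$$
\mathbb EZ^2=\mathbb E\big[Z\,\varphi(x^t_{\pi(g_1)},\dots,x^t_{\pi(g_k)})\big]-\mathbb E\big[Z\,\varphi(x^t_{u_1},\dots,x^t_{u_k})\big]. \tag{6}
$$

We couple the two terms. Choose $3k$ half-edges $a_i,a_i',a_i''$ uniformly, on distinct nodes other than the node of $h_0$. Let $S$ consist of these and the $g_i$. Complete $\pi_0$ in two ways:

- $\pi^{(1)}$ uses the pairs $\{g_i,a_i\}$ and $\{a_i',a_i''\}$;
- $\pi^{(2)}$ uses the pairs $\{g_i,a_i'\}$ and $\{a_i,a_i''\}$.

With probability $1-O(1/n)$, the half-edges $u_i,\pi(g_i),\pi(u_i)$ lie on distinct nodes other than the node of $h_0$. Conditionally on this event, they and the remaining matching are uniform. Hence, up to total variation $O(1/n)$, the pair $(\pi^{(1)},(a_i))$ has the law of $(\pi,(\pi(g_i)))$, and $(\pi^{(2)},(a_i))$ has the law of $(\pi,(u_i))$.

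Run LBP on both completions from the same initial messages, and let $Z^{(1)},Z^{(2)}$ be the two values of $Z$. Since $|Z|\le2$, equation (6) gives

$$
\mathbb EZ^2\le\mathbb E|Z^{(1)}-Z^{(2)}|+4\sum_{i=1}^k\mathbb E\,e^t_{a_i}+O(1/n).
$$

Also,

$$
|Z^{(1)}-Z^{(2)}|\le\frac2N\sum_he_h^{t+1}+\frac{2k}N\sum_he_h^t .
$$

Each $a_i$ is unpinned, so Lemma 4, applied conditionally on $S$, bounds every term. $\blacksquare$

## 5. Convergence of Loopy Belief Propagation from Random Messages

**Theorem 6 (Convergence for Every Potential Strength).** *There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, $\theta\in(1/k,1)$, and a law $\nu_0$ on $\mathbb R$ that is not a point mass. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes. Draw the initial messages from $\nu_0$, independently of one another and of $G$.*

*Then there is $C=C(d,\theta,\nu_0)$ such that, with probability tending to one as $n\to\infty$, there is a sign $\varsigma\in\{-1,1\}$ for which*

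$$
\max_{i\to j}\big|x^t_{i\to j}-\varsigma x^*\big|\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and }t\ge C\log(n/\varepsilon).
$$

We compare $x$ with a slightly larger trajectory $\tilde x$ that has almost the same law. By monotonicity, the two must then have the same outcome. If both stayed undecided, their gap would grow like $(c_0\sqrt k)^tn^{-1/2}$, up to a logarithm, with $c_0$ an absolute constant. The noise allowed by Theorem 5 is smaller than $k^{t/2}n^{-1/2}$ by a fixed power of $n$. For large $k$ this power outweighs $c_0^t$, and the gap would exceed its maximal value $2$.

### 5.1 An Undetectable Message Error

Choose a threshold $\zeta$ with $0<\nu_0((-\infty,\zeta])<1$, and put

$$
b=\frac1{\sqrt n\,\log n}.
$$

To obtain $\tilde x^0$, replace each $x_h^0\le\zeta$, independently with probability $b$, by a fresh sample from $\nu_0$ conditioned to exceed $\zeta$. Then $x^t\le\tilde x^t$ for all $t$. Tildes denote quantities of the new trajectory, and $D_t=\langle\tilde\nu_t\rangle-\langle\nu_t\rangle$ for $t\ge1$. The total variation distance between $\nu_t$ and $\tilde\nu_t$ is at most $bk^t$.

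**Lemma 7 (Early Iterations).**

*(a) Let $I$ be an indicator function that, for each graph, is monotone in the initial messages. Then $I(x^0)=I(\tilde x^0)$ with high probability.*

*(b) For each fixed $t\ge1$ there is $c_t>0$ with $D_t\ge c_tb$.*

*(c) Let $t=t(n)$ satisfy $1\le t\le5s$. With high probability, the first two moments of $L_t$ and $\tilde L_t$ are within $o(1)$ of those of $\nu_t$. If $D_t\ge cb$, then also $\tilde\mu_t-\mu_t\ge D_t/2$ with high probability.*

**Proof.** (a) The density of $\tilde\nu_0$ with respect to $\nu_0$ is $1+O(b)$. The $\chi^2$-divergence between the product laws is therefore at most $(1+O(b^2))^N-1=o(1)$. By monotonicity,

$$
\mathbb P\big(I(x^0)\ne I(\tilde x^0)\big)=\big|\mathbb EI(x^0)-\mathbb EI(\tilde x^0)\big|=o(1).
$$

(b) On the $k$-ary tree of depth $t$, allow the replacement at one specified leaf only. Since $F$ is strictly increasing, the mean at the root increases by $c_tb$, where $c_t>0$ does not depend on $b$. Replacements at the other leaves only increase it further.

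(c) Choose independent uniform half-edges $h,h'$. Let $\mathcal B$ be the event that the $2k^t$ leaves of their depth-$t$ computation trees are not all distinct. Exploring the matching gives $\mathbb P(\mathcal B)\le Ck^{2t}/n=o(1)$. Outside $\mathcal B$, the pairs $(x_h^t,\tilde x_h^t)$ and $(x_{h'}^t,\tilde x_{h'}^t)$ are independent, with marginals $\nu_t$ and $\tilde\nu_t$. Chebyshev's inequality and $bk^t=o(1)$ give the statement about moments.

Let $\Delta_h=\tilde x_h^t-x_h^t\in[0,2]$. Given $\pi,h,h'$, it is nonzero with probability at most $bk^t$. Therefore

$$
\mathbb E(\tilde\mu_t-\mu_t-D_t)^2
=\mathbb E\big[(\Delta_h-D_t)(\Delta_{h'}-D_t);\mathcal B\big]
\le(4bk^t+D_t^2)\,\mathbb P(\mathcal B).
$$

If $D_t\ge cb$, this is $o(D_t^2)$, because $k^{3t}/(bn)\le n^{-0.2}\log n$. $\blacksquare$

### 5.2 Selection of a Fixed Point

**Proof of Theorem 6.** For fixed $d$, a random regular graph has $\lambda(G)\le2\sqrt{d-1}+o(1)$ with high probability [Friedman (2008); Bordenave (2020)]. We may therefore take $\lambda=2\sqrt d$.

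*Weak potentials.* Suppose $\theta\le1/(6\sqrt d)$. Lemma 7 does not use the lower bound on $\theta$ from Section 4, and it gives $\tilde\mu_1-\mu_1\ge cb$ with high probability. By Lemma 2, within $C\log n$ iterations either $\min\tilde x^t\ge\delta$ or $\max x^t\le-\delta$. The first event is monotone, so Lemma 7(a) lets us replace $\tilde x$ by $x$ in it. Property 2 finishes this case.

*Reduction for strong potentials.* Now suppose $\theta>1/(6\sqrt d)$. For large $d_0$, Lemma 1 and the results of Section 4 apply. Put

$$
T=\lfloor1.002\log_kn\rfloor,
$$

and call a trajectory *undecided* if $|\mu_t|<0.9$ for all $1\le t\le T$. By Lemma 1 and Property 2, it suffices to show that $x$ is undecided with probability $o(1)$. The events $\{\max_{1\le t\le T}\mu_t\ge0.9\}$ and $\{\min_{1\le t\le T}\mu_t\le-0.9\}$ are monotone. By Lemma 7(a), it therefore suffices to show that $x$ and $\tilde x$ are *both* undecided with probability $o(1)$.

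If $|\langle\nu_t\rangle|>0.9$ for some $t\ge1$, this follows from Lemma 7(c). So assume that $|\langle\nu_t\rangle|\le0.9$ for all $t\ge1$.

*Iterations up to $5s$.* The law $\nu_1$ has positive variance. If $\theta>k^{-1/4}$, Lemma 3(b) gives a fixed $t_0$ with $\operatorname{Var}\nu_t\ge3v_0$ for all $t\ge t_0$. Otherwise put $t_0=1$. In both cases $\nu_t$ is spread for $t\ge t_0$.

For $t\le5s$, the laws $\nu_t$ and $\tilde\nu_t$ are within $bk^{5s}=o(1)$ in total variation. Thus Lemma 3(c) applies to them for $t_0\le t<5s$. With Lemma 7(b), we get $D_{5s}\ge cb(\sqrt k/1000)^{5s}$. By Lemma 7(c), with high probability the following holds at $t=5s$:

$$
L_t\text{ and }\tilde L_t\text{ are spread},\qquad \tilde\mu_t-\mu_t\ge cb\Big(\frac{\sqrt k}{2000}\Big)^t. \tag{7}
$$

*Iterations from $5s$ to $T$.* Put $\xi_t=k^{t/2}n^{-0.502}$, so that $\xi_t\le n^{-0.001}$ for $t\le T$. Apply Theorem 5, Chebyshev's inequality and a union bound. Except with probability $O((\log n)^3n^{-0.001})$, the first two moments of $L_{t+1}$ and $\mathcal TL_t$ differ by at most $\xi_t$ for all $5s\le t<T$. The same holds for $\tilde x$ with high probability, because the laws of $(\pi,x^0)$ and $(\pi,\tilde x^0)$ are within $o(1)$ in total variation.

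Take $d_0$ so large that $2000^T\le n^{0.0005}$. This is a condition on $k$ alone. For $t\le T$ and large $n$, it gives

$$
cb\Big(\frac{\sqrt k}{2000}\Big)^t\ge\frac{c\,k^{t/2}n^{-0.5005}}{\log n}\ge2\xi_t. \tag{8}
$$

Suppose that these events hold and that both trajectories are undecided. We extend (7) from $t<T$ to $t+1$.

The means of $\mathcal TL_t$ and $\mathcal T\tilde L_t$ are at most $0.9+\xi_t\le0.95$ in absolute value. If $\theta>k^{-1/4}$, Lemma 3(b) shows that $L_{t+1}$ and $\tilde L_{t+1}$ have variance at least $3v_0-3\xi_t\ge v_0$. So in either case they are spread. Since $\tilde L_t$ dominates $L_t$, Lemma 3(c) and (8) give

$$
\tilde\mu_{t+1}-\mu_{t+1}\ge\frac{\sqrt k}{1000}(\tilde\mu_t-\mu_t)-2\xi_t\ge\frac{\sqrt k}{2000}(\tilde\mu_t-\mu_t).
$$

Hence (7) holds at $T$. By (8), $\tilde\mu_T-\mu_T\ge c\,n^{0.0005}/\log n$. This exceeds $2$ for large $n$, which is impossible. $\blacksquare$

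The limit in Theorem 6 is a global optimum of the Bethe free energy [Koehler (2019)]. Its Bethe value gives the limit of the true log-partition function per node [Dembo and Montanari (2010)]. Two changes of variables extend the theorem.

**Corollary 8 (Repulsive Potentials and Hidden Labels).** *Under the hypotheses of Theorem 6, the following hold with high probability.*

*(a) If every coupling is $-J$, then LBP approaches the period-two orbit that alternates between $x^*$ and $-x^*$.*

*(b) Suppose $\nu_0$ is symmetric and the couplings are $J\sigma_i\sigma_j$, for labels $\sigma_i\in\{\pm1\}$ chosen before the initial messages. Then the signs of the limiting log-belief ratios equal $\sigma$ or $-\sigma$.*

**Proof.** In (a), $(-1)^tx^t$ satisfies (1). In (b), $\sigma_jx^t_{i\to j}$ satisfies (1), and its initial values are independent with law $\nu_0$. $\blacksquare$

## 6. Arbitrary Initial Messages and Quasi-Fixed Points

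We now fix the graph and ask when the ferromagnetic fixed points attract all initial conditions outside a null set.

### 6.1 Convergence from Almost Every Initial Condition

**Theorem 9 (Almost-Everywhere Convergence).** *Let $K\ge2$ and $\varepsilon>0$, and let $d$ be sufficiently large in terms of them. Suppose $G$ is $d$-regular with $\lambda(G)\le K\sqrt d$, and*

$$
k\theta>1,\qquad d\theta^2\le\big(\tfrac12-\varepsilon\big)\log d .
$$

*Then every line $\{x^0+r\mathbf 1:r\in\mathbb R\}$ contains at most one initial condition from which LBP does not converge to $\pm x^*$. In particular, such initial conditions have Lebesgue measure zero.*

Appendix A contains the proof. In terms of $d\theta^2$, this range exceeds the Kesten–Stigum bound by a factor of order $\log d$.

### 6.2 Fourth-Order Periodicity

Neither the exceptional set nor the upper bound on $\theta$ can be removed.

**Theorem 10 (Attracting Orbits of Period Four).** *Let $d\ge4$ be even. There are arbitrarily large $d$-regular graphs with $\lambda(G)\le2\sqrt d$ on which LBP has an orbit of period four whenever $k\theta^2>1$. For every $\varepsilon>0$ and all sufficiently large even $d$, this orbit is attracting whenever $d\theta^2\ge(\frac12+\varepsilon)\log d$.*

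**Proof.** Remove a perfect matching from the complete graph on $d+2$ nodes. The nontrivial eigenvalues of the resulting graph are $0$ and $-2$. Give opposite signs $\sigma_i\in\{\pm1\}$ to the two ends of each removed edge. Then $A\sigma=0$, and every lift inherits such a vector. The new eigenvalues of a large random lift of a fixed connected $d$-regular graph are at most $2\sqrt{d-1}+o(1)$ in absolute value, with high probability [Bordenave and Collins (2019)]. This provides the graphs.

Since $A\sigma=0$, two updates act as follows:

$$
x_{i\to j}=p\,\sigma_i\ \longmapsto\ -F(p)\,\sigma_j\ \longmapsto\ -F(kF(p))\,\sigma_i .
$$

The map $p\mapsto F(kF(p))$ is bounded and strictly concave on $[0,\infty)$, with slope $k\theta^2$ at zero. If $k\theta^2>1$, it has one positive fixed point $p$. Two updates then negate the messages, so the period is four.

Along this orbit, the Jacobian of two updates has maximum row sum

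$$
\Pi=k^2F'(p)\,F'(kF(p)),
$$

and the orbit is attracting if $\Pi<1$. Put $w=d\theta^2$, and let $d\to\infty$ with $w\ge(\frac12+\varepsilon)\log d$. By (3), $F(kF(p_0))\to1$ for every fixed $p_0>0$, so $p\to1$. By (2),

$$
F'(z)\le\min\{1,4J\}\,e^{-2J(z-1)}\qquad(z\ge1).
$$

We also have $F(p)\ge\tanh\theta p$ and $J\ge\theta$. If $\theta\le d^{-1/4}$, these bounds give $\Pi\le5dw\,e^{-(2-o(1))w}=o(1)$. If $\theta>d^{-1/4}$, they give $\Pi\le d^2e^{-\Omega(\sqrt d)}=o(1)$. $\blacksquare$

So the restriction to periods one and two in Shi et al. (2010) can fail on an open set of unequal initial messages, even on nearly optimal expanders.

## 7. Conclusion

We proved that synchronous LBP for the zero-field Ising ferromagnet selects a ferromagnetic fixed point from independent random messages in $O(\log n)$ iterations. This holds with high probability at every potential strength above the uniqueness threshold, on random regular graphs of sufficiently large fixed degree. The proof compares the growth of an ordered message error with the growth of the error caused by rewiring a few edges. For graphs of large even degree with nontrivial eigenvalues $O(\sqrt d)$, we also located the worst-case threshold for almost-everywhere convergence at $d\theta^2=(\frac12+o(1))\log d$.

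The constant $d_0$ produced by our proof is very large, and we have not optimized it. We do not treat small degrees, external fields, larger alphabets or frustrated couplings. We also leave open whether random regular graphs have further attractors that random messages simply avoid.

## Appendix A. Detailed Proofs

### Proof of Lemma 3

**(a)** If $\theta\le k^{-1/4}$, use $F'\le\theta$. Otherwise $\operatorname{Var}\nu\ge v_0$. The Berry–Esseen theorem then shows that $Y^-$ lies in any given interval of length two with probability $O(k^{-1/2})$, with an absolute constant. By (2),

$$
F'(z)=\int\mathbf 1\{|z-w|\le1\}\,\frac J2\operatorname{sech}^2(Jw)\,dw
$$

is an average of indicators of such intervals. Thus $\gamma(\nu)=O(k^{-1/2})$, which is at most $k^{-1/4}$ for large $k$.

**(b)** Let $Y'$ be an independent copy of $Y$. Put $W=\theta(Y-Y')$ and $M=\langle\mathcal T\nu\rangle$. We claim that

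$$
(F(Y)-M)^2+(F(Y')-M)^2\ge6\cdot10^{-4}\min\{1,W^2\}.
$$

If $|F(Y)|$ or $|F(Y')|$ exceeds $0.975$, the left side is at least $0.025^2$. Otherwise (3) gives $|F(Y)-F(Y')|\ge(1-0.975^2)|W|$, and the claim follows again.

Let $v=\mathbb EW^2=2k\theta^2\operatorname{Var}\nu$. The variable $W$ is a sum of independent symmetric terms bounded by $2$, so $\mathbb EW^4\le3v^2+4v$. For $v>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\min\{1,W^2\}\ge\mathbb E\frac{W^2}{1+W^2}\ge\frac{v^2}{v+\mathbb EW^4}\ge\frac v{5+3v}\ge\frac{\min\{1,v\}}8 .
$$

Hence $\operatorname{Var}(\mathcal T\nu)\ge3v_0\min\{1,v\}$. For large $k$ we have $k\theta^2>\sqrt k\ge1/v_0$, which proves (b).

**(c)** For any law $\nu$ on $[-1,1]$, put $\Phi(z)=\mathbb E\tanh J(z+Y)$. We first prove that

$$
1-\Phi(z)^2\le\big(12\sqrt k+4/\theta\big)\,\mathbb EF'(z+Y^-). \tag{9}
$$

Let $V=\tanh J(z+Y)$. The left side of (9) equals $\mathbb E(1-V^2)+\operatorname{Var}V$. By (4), the first term is at most $(4/\theta)\,\mathbb EF'(z+Y^-)$.

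For the second term, let $\rho=\mathbb E|X_1-\mathbb EX_1|$. We may assume $\rho>0$, since otherwise $V$ is constant. Given $Y^-$, the variable $V$ lies in an interval of length $2F'(z+Y^-)$, by (2). Subtracting the midpoint of this interval gives

$$
\operatorname{Cov}(Y,V)=k\operatorname{Cov}(X_k,V)\le k\rho\;\mathbb EF'(z+Y^-). \tag{10}
$$

Let $\Lambda(p)$ be the integral of the quantile function of $Y-\mathbb EY$ over $[1-p,1]$. The function $\Lambda$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\mathbb E|Y-\mathbb EY|$. It is therefore at least $\min\{p,1-p\}$ times this maximum. Put $p_u=\mathbb P(V>u)$. Since $V$ is increasing in $Y$,

$$
\operatorname{Cov}(Y,V)=\int_{-1}^1\Lambda(p_u)\,du
\ge\tfrac12\,\mathbb E|Y-\mathbb EY|\;\mathbb E|V-\operatorname{med}V|
\ge\tfrac14\,\mathbb E|Y-\mathbb EY|\operatorname{Var}V .
$$

The last step uses $|V-\operatorname{med}V|\le2$. Symmetrization and Khintchine's inequality with constant $1/\sqrt2$ [Szarek (1976)] give

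$$
\mathbb E|Y-\mathbb EY|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_i(X_i-\mathbb EX_i)^2\Big)^{1/2}\ge\rho\sqrt{k/8}.
$$

Comparing with (10), we get $\operatorname{Var}V\le12\sqrt k\;\mathbb EF'(z+Y^-)$. This proves (9).

Now suppose $\nu$ is spread and $|\langle\mathcal T\nu\rangle|\le0.95$. By (1), $\langle\mathcal T\nu\rangle$ is the average of the increasing function $\Phi$ over $[-1,1]$. By (2) and part (a),

$$
\Phi(1)-\Phi(-1)=2\,\mathbb EF'(Y)\le2k^{-1/4}.
$$

Thus $|\Phi|\le0.96$ on $[-1,1]$. Since $4/\theta\le40\sqrt k$, inequality (9) gives

$$
k\,\mathbb EF'(z+Y^-)\ge\sqrt k/1000\qquad(|z|\le1). \tag{11}
$$

Finally, let $\nu^{(r)}=(1-r)\nu+r\tilde\nu$ for $0\le r\le1$. Each of these laws is spread, and monotonicity gives $|\langle\mathcal T\nu^{(r)}\rangle|\le0.95$. With $Y^-$ formed from $\nu^{(r)}$,

$$
\frac{d}{dr}\langle\mathcal T\nu^{(r)}\rangle
=k\int\mathbb EF(z+Y^-)\,(\tilde\nu-\nu)(dz)
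\ge\frac{\sqrt k}{1000}\big(\langle\tilde\nu\rangle-\langle\nu\rangle\big),
$$

by (11) and stochastic domination. Integrating over $r$ proves (c). $\blacksquare$

### Proof of Lemma 4

**Step 1: the neighborhood of $S$.** Call the nodes that carry half-edges of $S$ *roots*, and explore $\pi_0$ from the roots to depth $2s$. Except with probability $Ck^{4s}/n$, every revealed pair leads to a new node. Errors are at most $2$, and $k^{4s}\le k^{t-s}$. The exceptional event therefore contributes at most $Ck^{t-s}/n$ to the quantity in the lemma, which is within the claimed bound.

From now on we condition on the explored forest $\mathcal F$. Each non-root node has one *inward* half-edge, leading to its parent. All other half-edges of $\mathcal F$ outside $S$ are *outward*. The outward half-edges at depth $2s$ are still unmatched, and we call them *free*. The unrevealed part of the matching is uniform.

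**Step 2: the error at iteration $s$.** For $1\le\tau\le s$, the error $e^\tau$ is supported on pinned half-edges and on outward half-edges of depth less than $\tau$.

Let $h$ be outward at depth $i$, where $1\le i<\tau$. Its inputs are one outward message $h'$ at depth $i-1$ and $k-1$ inward messages. At iteration $\tau-1$, the inward messages have no error. They depend on initial messages in disjoint subtrees, at depth $i+\tau<2s$. So they are independent with law $\nu_{\tau-1}$, and they are independent of the pair $x^{\pm,\tau-1}_{h'}$. Therefore

$$
\mathbb E[e_h^\tau\mid\mathcal F]\le\gamma(\nu_{\tau-1})\,\mathbb E[e_{h'}^{\tau-1}\mid\mathcal F].
$$

By Lemma 3(a), all but a bounded number of these factors are at most $k^{-1/4}$, and the rest are at most $1$. There are at most $Ck^i$ outward half-edges at depth $i$. Summing over $i$ gives

$$
\sum_h\mathbb E[e_h^s\mid\mathcal F]\le Ck^{3s/4}. \tag{12}
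$$

The vector $e^s$ depends only on $\mathcal F$ and the initial messages. It is thus independent of the unrevealed matching.

For an unpinned message, the new error is at most the sum of the errors of its inputs. Each message is an input of at most $k$ messages, so $\sum_he_h^{\tau+1}\le k\sum_he_h^\tau+C$. With (12), this gives

$$
\sum_h\mathbb E[e_h^t\mid\mathcal F]\le Ck^{t-s/4}.
$$

Since $k^{-s/4}\le Cn^{-0.005}$, the first term in the lemma is bounded as claimed.

**Step 3: return probabilities.** Put $h_0=a$, and let $h_{j+1}$ be a uniformly chosen input of $h_j$. The walk ends when it reaches a pinned half-edge, or after $\ell=\lceil2\log_kn\rceil$ steps. On nodes, this is a non-backtracking walk that arrives at its $j$th node through the half-edge $h_j$. For $j\ge1$ we have $h_j\notin S$. We claim that

$$
\mathbb P(h_j=h\mid\mathcal F)\le C\ell^2/n\qquad\text{for every outward }h\text{ and every }j\le\ell. \tag{13}
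$$

Let $h$ have depth $2s-m$. The event $h_j=h$ requires that $h_{j-m}$ is one of the $k^m$ free half-edges below $h$, and that the walk then makes $m$ prescribed choices. These choices have probability $k^{-m}$. It therefore suffices to prove (13) for a free half-edge $f$.

Reveal the remaining matching along the walk, and call a step *fresh* if it reveals a new pair. A fresh step lands on a uniform half-edge among at least $N/2$ candidates. Consider three events.

1. A fresh step lands on $f$. This has probability at most $2\ell/N$.
2. A fresh step lands on a node that the walk has already visited. This has probability at most $C\ell^2/n$.
3. Two fresh steps land on nodes of $\mathcal F$. This has probability at most $(C\ell k^{2s}/n)^2\le C\ell^2/n$.

Suppose that none of these occurs and that $h_j=f$. The edge containing $f$ was first crossed away from $f$, so the walk crosses it in both directions. We show that this is impossible.

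The walk first descends $\mathcal F$ and then makes fresh steps. If it never lands on $\mathcal F$ again, it repeats no edge. Otherwise these fresh steps form a path $Q$ between two distinct leaves. The walk then stays in $\mathcal F\cup Q$ until its next fresh step, after which it visits only new nodes. So an edge outside $\mathcal F$ that is crossed twice belongs to $Q$.

The graph $\mathcal F\cup Q$ is either a forest or has exactly one cycle, and that cycle contains $Q$. In a forest, a non-backtracking walk repeats no edge. On the unique cycle it keeps its direction, and once it leaves the cycle it cannot return. No edge of $Q$ is therefore crossed in both directions. This proves (13).

**Step 4: the returning error.** Put $r=t-s$. Expand the inequality between the error of a message and the errors of its inputs $r$ times, stopping at pinned messages. Using the independence from Step 2, we get

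$$
\mathbb E[e_a^t\mid\mathcal F]\le k^r\sum_h\mathbb P(h_r=h\mid\mathcal F)\,\mathbb E[e_h^s\mid\mathcal F]
+2\sum_{j=1}^{r-1}k^j\,\mathbb P(h_j\text{ is pinned}\mid\mathcal F).
$$

Only outward half-edges contribute, and the number of pinned half-edges is bounded. By (12) and (13), the right side is at most $C\ell^2k^{t-s/4}/n$. $\blacksquare$

### Proof of Theorem 9

By Property 2, a trajectory converges to $\pm x^*$ exactly when all its messages eventually have the same strict sign. This is an open condition on $x^0$. Call the remaining initial conditions *exceptional*. The statement about measure follows from the statement about lines by Fubini's theorem.

Put $\lambda=K\sqrt d$. If $\theta\lambda\le1/3$, Lemma 2 shows that two points of a line $x^0+r\mathbf 1$ cannot both be exceptional. So assume $\theta\lambda>1/3$. Below, asymptotic notation refers to $d\to\infty$ and is uniform in the graph, the trajectory and the iteration. Then $J=(1+o(1))\theta$, and $\beta^2=dJ^2$ satisfies $\beta^2\le(\frac12-\varepsilon+o(1))\log d$. By Lemma 1, an exceptional trajectory has $|\mu_t|<0.9$ for all $t\ge1$.

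**Step 1: many beliefs stay moderate.** Fix an exceptional trajectory. With a bar denoting the average over nodes, put

$$
H_i^t=Jy_i^t,\qquad m_i^t=\tanh H_i^t,\qquad p_t=\overline{\operatorname{sech}^2H^t}.
$$

For $|x|\le1$ we have $\frac12\int_{-1}^1|u-x|\,du\le1$. So for $t\ge1$, the integral formula in (1) gives

$$
|x^{t+1}_{i\to j}-m_i^t|\le Je^{4J}\operatorname{sech}^2H_i^t. \tag{14}
$$

Consequently,

$$
H^{t+1}=JAm^t+\omega^t,\qquad \max|\omega^t|\le e^{4J}\beta^2,\qquad \overline{|\omega^t|}\le e^{4J}\beta^2p_t. \tag{15}
$$

Since $J\lambda=O(\sqrt{\log d})$, the standard deviation of $H^t$ is at most $\log d$ for $t\ge2$. If $|\overline{H^t}|\ge20\log d$, Chebyshev's inequality shows that $99\%$ of the fields have a common sign and size at least $10\log d$. By (14) this would give $|\mu_{t+1}|>0.9$. Hence $Jd|\mu_t|\le20\log d$ for $t\ge2$, and (14) gives

$$
|\overline{m^t}|=O(d^{-1/2}\log d)\qquad(t\ge1).
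$$

Now use $|H|\le1+H\tanh H$ and (15):

$$
\overline{|H^{t+1}|}\le1+J\lambda+Jd\,|\overline{m^t}|\,|\overline{m^{t+1}}|+\overline{|\omega^t|}\le\beta^2p_t+o(\log d).
$$

Put $\alpha=1/\log d$. Let $S_t$ consist of the $\lceil\alpha n\rceil$ nodes with smallest $|H_i^t|$, and let $q_t$ be the largest of these values. Then

$$
q_{t+1}\le\beta^2p_t+o(\log d),\qquad p_t\le\min\{1,\ \alpha+4e^{-2q_t}\}.
$$

In particular, $q_t\le\beta^2+o(\log d)$ for $t\ge2$. Moreover, either $q_t\le\log\log d$, or $p_t=o(1)$ and hence $q_{t+1}=o(\log d)$. In both cases,

$$
q_t+q_{t+1}\le\beta^2+o(\log d)\qquad(t\ge2). \tag{16}
$$

**Step 2: errors grow through these nodes.** Define $U_2=S_2$ and

$$
U_{t+1}=\{j\in S_{t+1}:\kappa_{U_t}(j)\ge\alpha/4\}.
$$

If $|U_t|\ge\alpha n/2$, then by (5) at most $16K^2n/(\alpha^2d)\le\alpha n/2$ nodes have $\kappa_{U_t}(j)<\alpha/4$. Thus $|U_t|\ge\alpha n/2$ for all $t\ge2$.

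Let $\dot x^t$ be the derivative of the trajectory with respect to the parameter $r$ of the line. Its entries are positive. Let $w_t$ be the minimum of $\dot x^{t+1}_{i\to j}$ over $i\in U_t$ and $j\in\Gamma_i$. Differentiating (1) and using (4),

$$
w_{t+1}\ge\frac\theta4\,e^{-2q_{t+1}}\Big(\frac{\alpha d}4-1\Big)w_t .
$$

By (16) and $\theta>1/(3K\sqrt d)$,

$$
w_{t+2}\ge d^{1-o(1)}e^{-2\beta^2}w_t\ge d^{2\varepsilon-o(1)}w_t\ge2w_t .
$$

It follows that $\dot\mu_{2j+3}\ge\frac\alpha2\,2^j\min\dot x^3$ for all $j\ge0$.

**Step 3: at most one exception.** Suppose that two parameters $r_1<r_2$ are exceptional. By monotonicity, every $r\in[r_1,r_2]$ is exceptional. On this compact interval, $\min\dot x^3$ has a positive lower bound. Integrating the last inequality over $r$ gives $\mu_{2j+3}(r_2)-\mu_{2j+3}(r_1)\to\infty$. This contradicts $|\mu_t|\le1$. $\blacksquare$

## References

A. Ben-Hamou and J. Salez. Cutoff for nonbacktracking random walks on sparse random graphs. *Annals of Probability*, 45, 2017.

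I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, and L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. *Stochastic Processes and their Applications*, 126, 2016.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1, 1980.

C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure*, 53, 2020.

C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190, 2019.

D. Chakraborti, J. H. Kim, J. Lee, and T. Tran. Majority dynamics on sparse random graphs. *Random Structures & Algorithms*, 63, 2023.

S. Chatterjee. Spin glasses and Stein's method. *Probability Theory and Related Fields*, 148, 2010.

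J. T. Chayes, L. Chayes, J. P. Sethna, and D. J. Thouless. A mean field spin glass with short-range interactions. *Communications in Mathematical Physics*, 106, 1986.

A. Coja-Oghlan, E. Mossel, and D. Vilenchik. A spectral approach to analysing belief propagation for 3-colouring. *Combinatorics, Probability and Computing*, 18, 2009.

A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. *Annales de l'Institut Henri Poincaré D*, 5, 2018.

A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Annals of Applied Probability*, 20, 2010.

N. Fountoulakis, M. Kang, and T. Makai. Resolution of a conjecture on majority dynamics: rapid stabilization in dense random graphs. *Random Structures & Algorithms*, 57, 2020.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195, 2008.

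R. Gheissari, A. Sly, and Y. Sohn. Rapid phase ordering for Ising and Potts dynamics on random regular graphs. Preprint, 2025.

M. W. Hirsch. Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik*, 383, 1988.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: convergence and effects of message errors. *Journal of Machine Learning Research*, 6, 2005.

Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Annals of Applied Probability*, 21, 2011.

F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. arXiv:1905.09992, 2019.

G. Li, W. Fan, and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. *Proceedings of the National Academy of Sciences*, 120, 2023.

Z. Li and A. Sly. Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2610.27673, 2026.

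J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53, 2007.

T. J. Richardson and R. L. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. *IEEE Transactions on Information Theory*, 47, 2001.

X. Shi, D. Schonfeld, and D. Tuninetti. Message error analysis of loopy belief propagation for the sum-product algorithm. arXiv:1009.2305, 2010.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.

S. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. In *Uncertainty in Artificial Intelligence*, 2002.

Y. Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51, 2005.
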